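# On the Number of Cone Constraints in Convex QP Formulations of Monotone LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone linear complementarity problem (LCP) over a cone can be posed as a convex quadratic program (QP) with two cone constraints, and one suffices when the matrix is symmetric. We prove the converse for second-order cones of dimension at least three. If the matrix is not symmetric, no convex QP with a single second-order cone constraint solves the LCP, whatever the dimension of that cone and however many variables and linear constraints are added. We assume only that the constant vector of the LCP enters affinely, through the linear objective term and the right-hand sides, and that an affine map turns each primal-dual solution into an LCP solution. For positive definite matrices and products of cones we give two further results: an additive lower bound for Lipschitz-stable, strictly convex formulations of block triangular problems, and the exact minimum size of a formulation that keeps the original variables and has continuous multipliers.

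**Key words.** Monotone Linear Complementarity Problems, Second-Order Cone, Convex Quadratic Programming, Symmetric Matrix Pencils

## 1. Introduction

The standard QP formulation of a monotone LCP over a cone $K$ constrains both $x$ and $Mx-q$. Wright [13] showed that half of these constraints can be dropped when $K$ splits into two factors, the diagonal blocks of $M$ are symmetric, and the coupling between them is skew. The second-order cone does not split, so there his construction covers only symmetric $M$. In this note we ask whether some other construction can dispense with the second cone constraint.

We show that none can. For a monotone $M$ and a second-order cone of dimension $n\ge3$, a convex QP formulation with one second-order cone constraint exists if and only if $M$ is symmetric (Theorem 1). The QP may depend on $M$ in any way. Its cone may have any dimension, extra variables and linear constraints are free of charge, and the answer may be read from the multipliers. The vector $q$ must enter the linear objective term and the right-hand sides affinely, and the solution must be recovered exactly by an affine map. The formulations in [13] all meet these requirements.

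We then turn to products of $k$ cones, with $M$ positive definite. If $M$ is block triangular and the factors are second-order cones, each nonsymmetric diagonal block costs one extra cone in any formulation that is stable in the sense of Section 4 (Theorem 2). For arbitrary $M$ and arbitrary irreducible proper factors, we find the smallest formulation among those that keep the original variables and have continuous multipliers (Theorem 3). Its size is determined by the block row scalings that make $M$ symmetric. We do not determine the minimum for $k\ge2$ without such restrictions, and an example shows that it can be smaller.

The symmetric reduction is classical [3, Section 1.4], and Robinson [11] gives related reductions for variational inequalities. These works and [13] provide sufficient conditions. For nonsymmetric problems the standard formulation remains in use; see, for example, Bemporad and Tatarenko [1]. Hempel, Goulart, and Lygeros [8] show that every continuous piecewise affine map is a linear image of the solution of a parametric linear program, which indicates how much free linear constraints can achieve. Lower bounds for conic lifts, such as those of Gouveia, Parrilo, and Thomas [7] and Fawzi [5], concern a prescribed convex set, whereas here only the solution map is prescribed. We know of no earlier lower bound of the kind in Theorem 1. Its proof uses the description of solutions by a matrix pencil, as in Yang and Yuan [14] and Zhang and Yang [15], and arguments about poles that are familiar from indefinite linear algebra [6].

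Section 2 defines formulations and records some properties of the solution map. Section 3 proves the main theorem, Section 4 treats products, and Section 5 contains examples.

## 2. Background

Let $K\subset\mathsf R^n$ be a closed convex cone, with dual cone $K^+=\{y\mid\langle x,y\rangle\ge0\text{ for all }x\in K\}$. The LCP is to find $x$ such that
$$x\in K,\qquad y\stackrel{\rm def}{=}Mx-q\in K^+,\qquad\langle x,y\rangle=0.\tag{1}$$
We call $M$ *monotone* if $\langle x,Mx\rangle\ge0$ for all $x$, and *positive definite* if the inequality is strict for $x\ne0$. Neither term implies symmetry. In the first case the solution set of (1) is convex. In the second there is a unique solution $x(q)$, which is Lipschitz continuous in $q$ [4, Section 2.3].

We consider QPs of the form
$$\min_z\ \tfrac12\langle z,Qz\rangle-\langle c(q),z\rangle\quad\text{subject to } Az-b(q)\in C,\tag{2}$$
where $Q$ is symmetric positive semidefinite, $C$ is a closed convex cone, and $b$ and $c$ are affine. A *primal-dual solution* is a pair $(z,\lambda)$ with
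$$Qz-c(q)=A^T\lambda,\quad Az-b(q)\in C,\quad\lambda\in C^+,\quad\langle\lambda,Az-b(q)\rangle=0.\tag{3}$$
We say that (2) is a *formulation of (1) on a set* $U$ if (3) is solvable for each $q\in U$, and one fixed affine function of $(q,z,\lambda)$ takes every such solution to a solution of (1). When $U$ is not named, it consists of all $q$ for which (1) is solvable.

The standard formulation is
$$\min_x\ \langle x,Mx-q\rangle\quad\text{subject to }x\in K,\ Mx-q\in K^+.\tag{4}$$
A solution of (1), with multipliers $(y,x)$, is a primal-dual solution of (4). Conversely, for monotone $M$, each primal-dual solution solves (1), by the proof of [13, Theorem 1]. If $M$ is also symmetric, we can use
$$\min_x\ \tfrac12\langle x,Mx\rangle-\langle q,x\rangle\quad\text{subject to }x\in K.\tag{5}$$

The second-order cone is $L^n=\{(x_0,\bar x)\in\mathsf R^n\mid x_0\ge\|\bar x\|\}$. We say that (2) has $N$ *second-order cone constraints* if $C$ is the product of an orthant and $N$ second-order cones, all of arbitrary dimension. Equations are written as pairs of inequalities.

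In every dimension we put $J=\mathrm{diag}(1,-1,\dots,-1)$ and $[a,b]=a^TJb$, and we call $a$ *null* if $[a,a]=0$. We use three elementary facts.

- **(F1)** Nonzero vectors $u,v\in L^m$ are orthogonal if and only if $u\in\partial L^m$ and $v=tJu$ for some $t>0$.
- **(F2)** If $[a,a]\ge0$, $[b,b]\ge0$, and $[a,b]=0$, then $a$ and $b$ are linearly dependent. Hence a subspace on which $[a,a]\ge0$ has dimension at most one.
- **(F3)** For $n\ge3$, a polynomial of degree at most two that vanishes on a nonempty open subset of $\partial L^n$ is a constant multiple of $[x,x]$.

Until the end of Section 3, $K=L^n$ with $n\ge3$, and $M$ is monotone and nonzero.

**Lemma 1.** *There is a nonempty open set $\Omega$ on which (1) has a unique solution $x(q)$, with $y(q)=s(q)Jx(q)$. The map $q\mapsto(x,s)$ is an analytic diffeomorphism from $\Omega$ onto an open subset of $(\partial L^n\setminus\{0\})\times(0,\infty)$. On $\Omega$, the vectors $Mx$ and $Jx$ are independent and $M-sJ$ is nonsingular. The graph of $x(\cdot)$ over any nonempty open subset of $\Omega$ has affine hull $\mathsf R^{2n}$.*

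*Proof.* Consider the map $(x,s)\mapsto q=(M-sJ)x$. A vector $(\xi,\sigma)$ in the kernel of its derivative satisfies $[\xi,x]=0$ and $(M-sJ)\xi=\sigma Jx$. Then $s[\xi,\xi]=\langle\xi,M\xi\rangle\ge0$, so $\xi$ is a multiple of $x$ by (F2). The derivative is therefore nonsingular wherever $Mx$ and $Jx$ are independent.

Such points exist. Otherwise some eigenspace of $JM$ would contain an open subset of $\partial L^n$, so $M$ would be a multiple of $J$, and monotonicity would give $M=0$. Choose such an $x$, choose $s>0$ with $M-sJ$ nonsingular, and apply the inverse function theorem. By (F1) the resulting solutions are isolated, so by convexity they are unique.

By (F3), no nonzero affine function of $(x,sJx)$ vanishes on an open set of pairs $(x,s)$. The last claim follows, since $(x,y)\mapsto(Mx-y,x)$ is a linear isomorphism. ∎

The next lemma identifies the hypersurfaces on which $x(\cdot)$ can agree with an affine map.

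**Lemma 2.** *Let $\Sigma\subset\Omega$ be a connected analytic hypersurface, and suppose that the graph of $x(\cdot)$ over $\Sigma$ lies in an affine space of dimension $n$. Then either*

*(i) $s$ is constant on $\Sigma$, and $\Sigma$ is open in $(M-sJ)\partial L^n$; or*

*(ii) $n=3$, the direction of $x$ is constant on $\Sigma$, and $\Sigma$ is open in the plane spanned by $Mx$ and $Jx$.*

*Proof.* The pairs $(x,y)$ over $\Sigma$ lie in an affine space $\Lambda$ of dimension $n$. If $0\notin\Lambda$, their positive multiples cover the pairs over an open subset of $\Omega$. These multiples span at most $n+1<2n$ dimensions, contrary to Lemma 1. So $\Lambda$ is a subspace, and the $2n$ components of $x$ and $sx$ span a space of functions on $\Sigma$ of dimension at most $n$.

If the components of $x$ are independent, then $sx=Bx$ for a constant matrix $B$. Thus $s$ is an eigenvalue of $B$, and (i) holds.

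Otherwise $x$ lies in a hyperplane section $Z$ of $\partial L^n\setminus\{0\}$, and $\dim Z=n-2$ because $\dim\Sigma=n-1$. For $n\ge4$, this makes $Z$ the nonzero boundary of a second-order cone of dimension $n-1$, and $(x,s)$ fills an open subset of $Z\times(0,\infty)$. The pairs $(x,sJx)$ then span $2(n-1)>n$ dimensions, a contradiction. For $n=3$, the set $Z$ consists of at most two rays, and (ii) holds. ∎

## 3. Formulations with One Second-Order Cone

Suppose that we have a formulation, on a nonempty open set $U\subset\Omega$, with at most one second-order cone constraint. We denote the slack of that constraint by $u\in L^m$ and its multiplier by $v$, and we shrink $U$ whenever it is convenient. The plan is to show that $v=tJu$, that $s$ is a rational function of $t$, and that a comparison of poles forces the eigenspaces of $JM$ to be orthogonal with respect to $[\cdot,\cdot]$.

We begin by eliminating the extra variables and the linear constraints.

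**Lemma 3.** *The second-order cone constraint is present. After $U$ is shrunk, there are analytic functions $u(q)\in\partial L^m\setminus\{0\}$ and $t(q)>0$, affine maps $\ell$ and $\rho$, and an $m$-dimensional subspace $\Gamma\subset\mathsf R^m\times\mathsf R^m$ such that*
$$(u,tJu)\in\ell(q)+\Gamma,\qquad x(q)=\rho(q,u,tJu)\qquad\text{on }U.\tag{6}$$
*The direction of $u$ is not constant on any open set. For all $(u,v)$ and $(\tilde u,\tilde v)$ in $\Gamma$,*
$$\langle u,\tilde v\rangle=\langle\tilde u,v\rangle,\tag{7a}$$
$$\langle u,v\rangle\ge0,\ \text{ with equality only if }(u,0)\in\Gamma\text{ and }(0,v)\in\Gamma.\tag{7b}$$

*Proof.* The conditions (3) are semialgebraic. They therefore admit a semialgebraic selection of solutions, which is analytic on some ball $U$ [2]. We may assume that each slack and each multiplier of a linear constraint is either identically zero or positive on $U$, and likewise for $u_0$ and $v_0$.

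Suppose that $\langle u(q),v(\tilde q)\rangle=0$ for all $q,\tilde q$ in some ball. Then convex combinations of selected solutions satisfy (3), so $x(\cdot)$ is affine on that ball, contrary to Lemma 1. This rules out the absence of the cone, as well as $u\equiv0$ and $v\equiv0$. So $v=tJu$ by (F1), and the same argument rules out a constant direction of $u$.

Let $V$ be the affine space of all $(q,z,\lambda)$ that satisfy the first equation in (3) and make zero those linear slacks and multipliers that vanish on $U$. A short step from a selected solution, along a direction of $V$ that leaves $(q,u,v)$ fixed, preserves (3). It therefore does not change the recovered $x$. So the recovery map on $V$ is an affine function $\rho$ of $(q,u,v)$.

Let $\Gamma_0$ consist of the $(u,v)$ components of the directions of $V$ that leave $q$ fixed. Since $V$ projects onto the space of $q$, there is an affine $\ell$ with $(u,v)\in\ell(q)+\Gamma_0$ on $V$. For two such directions we have
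$$\langle u,\tilde v\rangle=\langle Az,\tilde\lambda\rangle=\langle z,Q\tilde z\rangle,$$
because each linear constraint has zero slack or zero multiplier throughout $V$. Hence $\langle u,\tilde v\rangle=\langle u,S\tilde u\rangle$ for a symmetric positive semidefinite operator $S$ on the space $D$ of first components of $\Gamma_0$. The subspace $\Gamma=\{(u,v)\mid u\in D,\ v-Su\in D^\perp\}$ contains $\Gamma_0$ and has the stated properties. ∎

We write $\ell_1$ and $\rho_1$ for the linear parts of $\ell$ and $\rho$, and define
$$E(\tau)=\{w\mid(w,\tau Jw)\in\Gamma\},\qquad E(\infty)=\{w\mid(0,Jw)\in\Gamma\},\qquad W=E(0)\cap E(\infty).$$
Subspaces are complexified when $\tau$ is not real.

Conditions (6) and (7) keep their form if we exchange the two factors of $\mathsf R^m\times\mathsf R^m$ and replace $t$ by $1/t$. We use this exchange to treat $\tau=\infty$ as a finite real point. Accordingly, the poles of a vector function $p(\tau)$ are understood to be those of the pair $(p,\tau Jp)$.

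**Lemma 4.** *(i) For nonreal $\tau$ we have $E(\tau)=W$, and for $0<\tau<\infty$ we have $\dim E(\tau)\le1$. For $\tau\ne\tilde\tau$, the spaces $E(\tau)$ and $E(\tilde\tau)$ are orthogonal with respect to $[\cdot,\cdot]$, and their intersection is $W$.*

*(ii) Let $p(\tau)$ be a real rational vector function such that $(p,\tau Jp)$ is constant modulo $\Gamma$. If $\tau_0$ is a finite pole with leading coefficient $w$, then $w\in E(\tau_0)$. If $\tau_0$ is real, then $[w,w]=0$ when the order is at least two, and $w\in W$ when it is at least three.*

*Proof.* For $w\in E(\tau)$, applying (7) to the real and imaginary parts of $(w,\tau Jw)$ shows that $\tau\,w^*Jw$ is real and nonnegative. If $\tau$ is not real this number is zero, and (7b) gives $w\in W$. If $\tau>0$, we apply (F2). The remaining claims in (i) follow from (7a) and the definitions.

In (ii), every nonconstant Laurent coefficient of $(p,\tau Jp)$ lies in $\Gamma$. The first three coefficients have the form
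$$(w,\ \tau_0Jw),\qquad(w_1,\ \tau_0Jw_1+Jw),\qquad(w_2,\ \tau_0Jw_2+Jw_1).$$
Thus $w\in E(\tau_0)$. If the order is at least two, (7a) for the first two pairs gives $[w,w]=0$, and if also $\tau_0\ne0$, then (7b) gives $w\in W$. If $\tau_0=0$ and the order is at least three, (7a) for the first and third pairs gives $[w,w_1]=0$. Then (7b) for the second pair gives $w\in W$. ∎

Let $\Sigma_\tau=\{q\in U\mid t(q)=\tau\}$. By (6), the graph of $x(\cdot)$ over $\Sigma_\tau$ lies in an affine space of dimension at most
$$\dim\operatorname{aff}\Sigma_\tau+\dim E(\tau).\tag{8}$$
Since $n+1<2n$, Lemma 1 shows that $t$ is not constant. We may therefore assume that $\nabla t\neq0$ and that the sets $\Sigma_\tau$ are connected analytic hypersurfaces, with $\tau$ ranging over an interval.

**Lemma 5.** $W=\{0\}$.

*Proof.* Suppose that $0\ne w\in W$. By (7a), $w$ is null, and both $\alpha(q)=[u,w]$ and $\beta(q)=t[u,w]$ are affine in $q$. Since the direction of $u$ varies, (F2) allows us to assume that $\alpha\ne0$ on $U$. Then $\Sigma_\tau$ lies in the hyperplane $\beta=\tau\alpha$, so (8) is at most $n$ and Lemma 2 applies. Case (i) of that lemma is excluded by (F3).

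Hence $n=3$, and $\Sigma_\tau$ is open in the plane
$$\Pi_\tau=\operatorname{span}\{Mx_\tau,Jx_\tau\}=\{\beta=\tau\alpha\},$$
where the $x_\tau$ are null vectors with distinct directions. In particular, $\alpha$ and $\beta$ are linear and independent. Let $q_0$ span their common kernel. Write $q_0=M\xi(\tau)-\eta(\tau)$, where $\xi(\tau)$ is a multiple of $x_\tau$ and $\eta(\tau)$ is a multiple of $Jx_\tau$. Then $\xi(\tau)=0$ for at most one $\tau$, and
$$[\xi,\xi]=0,\qquad\langle\xi,q_0\rangle=\langle\xi,M\xi\rangle,\qquad\beta(J\xi)=\tau\alpha(J\xi).\tag{9}$$
Moreover, $x(q+\epsilon q_0)=x(q)+\epsilon\xi(\tau)$ for $q\in\Sigma_\tau$ and small $\epsilon$.

We claim that $\xi$ is rational and that its poles, including any at infinity, are real and simple. Let $Y$ be a complement of $\mathsf Rw$ in $\{a\mid[a,w]=0\}$. By (F2), $[\cdot,\cdot]$ is negative definite on $Y$. Since $E(\tau)=W=\mathsf Rw$ and $\alpha(q_0)=0$, we have
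$$u(q+\epsilon q_0)=u(q)+\epsilon p(\tau)+\theta(\epsilon)w,$$
where $p(\tau)$ is the unique vector in $Y$ with $(p,\tau Jp)\in\ell_1q_0+\Gamma$. The function $p$ is rational, and by Lemma 4 its poles are real and simple. Because $u$ remains null,
$$\theta(\epsilon)=-\frac{2\epsilon[u,p]+\epsilon^2[p,p]}{2\alpha(q)}.$$
From (6),
$$\epsilon\xi=\epsilon\rho_1(q_0,p,\tau Jp)+\theta(\epsilon)\rho_1(0,w,\tau Jw).$$
Either $p=0$ and $\theta\equiv0$, or $\theta$ has a nonzero quadratic term, which forces $\rho_1(0,w,\tau Jw)=0$. In both cases $\xi=\rho_1(q_0,p,\tau Jp)$, and the claim follows.

The relations (9) now hold identically in $\tau$. The function $\langle\xi,q_0\rangle$ is nonnegative on the real line and has only real simple poles, so it has none and equals a constant $\kappa$. The vectors $\xi(\tau)$ span $\mathsf R^3$, so $\kappa\ne0$.

The direction of $\xi$ defines a rational map from the projective line to the conic $[x,x]=0$. By (9) it has the left inverse $x\mapsto\beta(Jx)/\alpha(Jx)$, which is projection from the point $Jq_0$. Both maps therefore have degree one. It follows that $Jq_0$ lies on the conic, with tangent line $\langle x,q_0\rangle=0$, and that $\xi=\kappa\pi/\langle\pi,q_0\rangle$ for a quadratic parametrization $\pi(\tau)$ of the conic. This function has a double pole at the point of tangency, a contradiction. ∎

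By Lemmas 4 and 5, the $m$-dimensional spaces $\Gamma$ and $\{(w,\tau Jw)\}$ are complementary for nonreal $\tau$, and hence for all but finitely many $\tau$. We can thus solve (6) in the form
$$u(q)=X(t)q+\hat u(t),\tag{10}$$
where $X$ and $\hat u$ are rational. With $\Phi(\tau)=(X(\tau),\tau JX(\tau))$, the columns of $\Phi(\tau)-\ell_1$ lie in $\Gamma$. On $\Sigma_\tau$, the solution $x(\cdot)$ agrees with an affine map whose linear part is $R_0+R\Phi(\tau)$, where $\rho_1=(R_0,R)$.

**Lemma 6.** *The function $s$ is constant on each $\Sigma_\tau$.*

*Proof.* If not, we can shrink $U$ so that case (ii) of Lemma 2 holds for every $\tau$. Then $n=3$, and $\Sigma_\tau$ is open in $\Pi_\tau=\operatorname{span}\{Mx_\tau,Jx_\tau\}$. Since $U$ is open, infinitely many directions $x_\tau$ occur.

The polynomial $[u,u]$ given by (10) vanishes on $\Pi_\tau$. Hence $X(\tau)\Pi_\tau$ consists of null vectors and has dimension at most one. So there is a nonzero vector $q_\tau=\alpha_\tau Mx_\tau-\beta_\tau Jx_\tau$ in the kernel of $X(\tau)$. That kernel is the fixed subspace $Z=\{q\mid\ell_1q\in\Gamma\}$. Comparing linear parts of $x(\cdot)$ on $\Pi_\tau$ gives $R_0q_\tau=\alpha_\tau x_\tau$, and therefore
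$$(\alpha_\tau x_\tau,\ \beta_\tau Jx_\tau)\in\{(R_0q,\ MR_0q-q)\mid q\in Z\}.$$
Any three distinct null directions in $\mathsf R^3$ are independent, so the vectors on the left span at least three dimensions. Thus $Z=\mathsf R^3$ and $X=0$. Since $x(\cdot)$ is linear on each $\Sigma_\tau$, we obtain $x(q)=R_0q$ on $U$, contrary to Lemma 1. ∎

We can now derive the main result. Write $s=\varphi(t)$ and $G(s)=(M-sJ)^{-1}$. On $\Sigma_\tau$ we have $x=G(\varphi(\tau))q$, and $x$ fills an open subset of $\partial L^n$. Applying (F3) to the formula for $x$ and to $[u,u]=0$, we find
$$G(\varphi(\tau))=R_0+R\Phi(\tau),\tag{11}$$
$$X(\tau)^TJX(\tau)=g(\tau)\,G(\varphi(\tau))^TJ\,G(\varphi(\tau))\tag{12}$$
for some scalar $g(\tau)$. Hence $\varphi$ and $g$ are real rational functions, and (11) and (12) hold identically. The function $\varphi$ is not constant, because $s$ is not.

We need two properties of (12). First, $g\ge0$ on the real line: the left side has at most one positive eigenvalue, whereas $-J$ has $n-1\ge2$. Second, all residues of the left side vanish. To see this, let $\omega((u,v),(\tilde u,\tilde v))=u^T\tilde v-v^T\tilde u$, which is zero on $\Gamma$ by (7a). The columns of $\Phi'$ and of $\Phi-\ell_1$ lie in $\Gamma$, so
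$$X^TJX=\omega(\Phi,\Phi')=\omega(\ell_1,\Phi')=\frac{d}{d\tau}\,\omega(\ell_1,\Phi).\tag{13}$$

Call a point $\tau\in\mathsf R\cup\{\infty\}$ *ordinary* if $[\cdot,\cdot]$ is negative definite on $E(\tau)$. By (F2) and Lemmas 4 and 5, at most one point is not ordinary. By the same lemmas, the poles of $\Phi$ lie in $\mathsf R\cup\{\infty\}$, have order at most two, and are simple at ordinary points.

Put $H=JM$, so that $G(s)J=(H-sI)^{-1}$. Each eigenvalue $\mu$ of $H$ equals $\varphi(\tau_0)$ for some $\tau_0$ in the Riemann sphere, and by (11) this $\tau_0$ is a pole of $\Phi$. So $\mu$ is real, and its Jordan blocks have size at most two.

Suppose that $\tau_0$ is ordinary. We may take it to be finite. The pole in (11) is simple, so $\mu$ is semisimple and $\varphi'(\tau_0)\ne0$. Let $r$ be a real eigenvector for $\mu$. By (11), $X(\tau)Jr$ has a pole at $\tau_0$, and its residue lies in $E(\tau_0)$. Therefore
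$$[XJr,\ XJr]=\frac{g(\tau)\,[r,r]}{(\mu-\varphi(\tau))^2}$$
has a double pole with negative leading coefficient. Since $g\ge0$, we conclude that
$$0<g(\tau_0)<\infty,\qquad[r,r]<0.$$
Next let $\tilde r$ be a generalized eigenvector for a different eigenvalue. By (12) and (13), the function
$$[XJr,\ XJ\tilde r]=\frac{g(\tau)\,[r,\ (H-\varphi(\tau)I)^{-1}\tilde r]}{\mu-\varphi(\tau)}$$
has zero residue at $\tau_0$, so $[r,(H-\mu I)^{-1}\tilde r]=0$. Thus, with respect to $[\cdot,\cdot]$, the eigenspace of $\mu$ is negative definite and orthogonal to all other generalized eigenspaces.

At most one eigenvalue lacks an ordinary preimage. Since $J$ is not negative definite, exactly one does. Call it $\mu_*$. Its generalized eigenspace $V_*$ contains a vector with $[r,r]>0$. The bilinear form $\langle r,M\tilde r\rangle=[r,H\tilde r]$ is block diagonal with respect to the generalized eigenspaces, and it is symmetric on each of them other than $V_*$. It remains to prove symmetry on $V_*$.

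For $r\in V_*$, put $r_\theta=e^{\theta H}r$. The function $[r_\theta,r_\theta]$ has derivative $2\langle r_\theta,Mr_\theta\rangle\ge0$. There are three cases.

- If $\mu_*<0$, letting $\theta\to+\infty$ gives $[r,r]\le0$ on $V_*$, which is false.
- If $\mu_*>0$, letting $\theta\to-\infty$ gives $[r,r]\ge0$ on $V_*$. Then $\dim V_*=1$, and symmetry is trivial.
- If $\mu_*=0$, then $H^2=0$ on $V_*$, so $MHr=0$. A monotone matrix has the same kernel as its transpose, so $[Hr,H\tilde r]=\langle M^THr,\tilde r\rangle=0$ on $V_*$. By (F2), $\dim HV_*\le1$. The form $\langle r,M\tilde r\rangle$ on $V_*$ is then monotone and of rank at most one, and hence symmetric.

We have shown that $M=M^T$. Together with Lemma 3 and the formulations (4) and (5), this proves the following result.

**Theorem 1.** *Let $K=L^n$ with $n\ge3$, and let $M$ be monotone and nonzero. The least number of second-order cone constraints in a formulation (2) of (1) is one if $M$ is symmetric, and two otherwise. The same lower bounds hold for formulations on any nonempty open subset of $\Omega$.*

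## 4. Formulations over Product Cones

In this section $K=K_1\times\dots\times K_k$ with $K_i\subset\mathsf R^{n_i}$. The matrix $M$ is positive definite, and vectors and matrices are partitioned conformally with $K$.

We call (2) a *stable* formulation of a map $f(q)$ if

- $Q$ is positive definite;
- $f(q)$ is an affine function of $q$ and the minimizer $z$; and
- (3) has a solution that is Lipschitz continuous and semialgebraic in $q$.

Over second-order cones, (4) and (5) are stable formulations of $x(\cdot)$. Given such a solution of (3), a second-order cone constraint is *idle* at $q$ if its slack and its multiplier both vanish there.

**Lemma 7.** *Suppose that $f$ has a stable formulation with linear and second-order cone constraints, and that $N_0$ of the latter are idle at $\bar q$. Then the directional derivative $f'(\bar q;\cdot)$ has a stable formulation with $N_0$ second-order cone constraints.*

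*Proof.* Directional derivatives of a Lipschitz semialgebraic map exist, and they are Lipschitz and semialgebraic in the direction. We differentiate (3), marking derivatives with primes.

A linear inequality is dropped if its slack is positive, becomes an equation if its multiplier is positive, and is otherwise retained. An idle cone constraint is retained. For any other cone constraint, with slack $u$ and multiplier $v$, put $h(u)=u_0-\|\bar u\|$ and distinguish three cases.

- If $u$ is interior, then $v'=0$ and the constraint is dropped. If $v$ is interior, the constraint becomes $u'=0$.
- If $u=0$ and $v$ is a nonzero boundary point, then $u'$ lies on the ray through $Jv$, the vector $v'$ lies in the dual halfspace, and $\langle u',v'\rangle=0$. This is a polyhedral constraint.
- If $u$ is a nonzero boundary point, then locally $v=v_0\nabla h(u)$, where $v_0$ is complementary to $h(u)\ge0$. Hence $v'=v_0'\nabla h+v_0\nabla^2h\,u'$. We treat $\langle\nabla h,u'\rangle$ and $v_0'$ as the slack and multiplier derivatives of a linear inequality, and we add the convex term $-\frac12v_0\langle u',\nabla^2h\,u'\rangle$ to the objective.

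The derivatives thus satisfy (3) for a QP of the form (2), with the direction as parameter. Its Hessian is positive definite, and its only second-order cone constraints are the idle ones. ∎

**Theorem 2.** *Let $K_i=L^{n_i}$ with $n_i\ge3$. Let $M$ be positive definite and block triangular, with $\nu$ nonsymmetric diagonal blocks. Then every stable formulation of $x(\cdot)$ with linear and second-order cone constraints has at least $k+\nu$ of the latter. The bound is attained if $M$ is block diagonal or if $\nu=k$.*

*Proof.* We may assume that $M$ is block upper triangular, and we use induction on $k$. For $q=(q_1,0)$ the solution is $(x_1,0)$, where $x_1$ solves the LCP with data $M_{11}$ and $q_1$. Choose an open set of vectors $q_1$, inside the set $\Omega$ for $M_{11}$, on which the set of idle constraints is constant. Deleting these constraints does not change the unique minimizer, so it leaves a formulation of the first block on that open set. By Theorem 1, at least one cone constraint is not idle, and at least two are not idle if $M_{11}$ is nonsymmetric.

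Now apply Lemma 7 at such a point, and restrict to directions whose first block is zero. The last $k-1$ blocks of the derivative solve the LCP for the trailing principal submatrix of $M$. That LCP therefore has a stable formulation with at least one fewer cone constraint, and at least two fewer if $M_{11}$ is nonsymmetric. This proves the bound.

For block diagonal $M$, the bound is attained by using (4) or (5) on each block. For $\nu=k$ it is attained by (4). ∎

We next allow any positive definite $M$ and general factors. Let each $K_i$ be *proper* (closed, convex, pointed, and with nonempty interior) and *irreducible* (not a direct sum of two nonzero cones). We say that (2) is a formulation *in the original variables with continuous multipliers* if, for every $q$, its unique minimizer is $z=x(q)$, and $\lambda$ in (3) can be chosen to depend continuously on $q$.

A matrix is *block scalar* if it has the form $\Delta=\mathrm{diag}(\delta_1I,\dots,\delta_kI)$. The block scalar $\Delta$ for which $\Delta M$ is symmetric form a linear space. Let $\mathcal I(M)$ be the set of indices $i$ such that $\delta_i\ne0$ for some member of this space. For nonnegative block scalar matrices $\alpha$ and $\beta$, define
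$$K(\alpha,\beta)=\prod_{\alpha_i>0}K_i\times\prod_{\beta_i>0}K_i^+ .$$

**Theorem 3.** *Let the $K_i$ be proper and irreducible, and let $M$ be positive definite.*

*(i) For any formulation in the original variables with continuous multipliers, there are nonnegative block scalar matrices $\alpha$ and $\beta$, with all $\alpha_i+\beta_i>0$ and with $(\alpha-\beta)M$ symmetric, such that*
$$Q=\alpha M+M^T\beta,\qquad c(q)=\alpha q,\tag{14}$$
*and $K(\alpha,\beta)$ is linearly isomorphic to the intersection of $C$ with a subspace. The cone $K(\alpha,\beta)$ has at least $2k-|\mathcal I(M)|$ factors.*

*(ii) There is such a formulation in which $C=K(\alpha,\beta)$ has exactly $2k-|\mathcal I(M)|$ factors.*

*Proof.* For (i), substitute $q=Mx-y$, and write the slack as $u^0+U_1x+U_2y$ and the gradient $Qx-c(q)$ as an affine function $F(x,y)$. The slack lies in $C$ at every complementary pair $(x,y)$, so $u^0\in C$, $U_1K\subset C$, and $U_2K^+\subset C$. By (3), the continuous functions $a=U_1^T\lambda\in K^+$ and $d=U_2^T\lambda\in K$ of the complementary pair satisfy
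$$F(x,y)=a+M^Td,\qquad\langle a,x\rangle=\langle d,y\rangle=0.$$

At $(x,0)$ with $x$ interior to $K$, we get $a=0$ and $d=M^{-T}F(x,0)$, which we write as $\beta x+d^0$ for some matrix $\beta$. By continuity this holds for all $x\in K$. For a complementary pair $(x,y)$, passing to the limit along $(x,\epsilon y)$ gives $\langle\beta x+d^0,y\rangle=0$. Setting $x=0$ shows that $d^0=0$.

It follows that $\beta$ maps each exposed ray of $K$ into itself. Each $K_i$ is the closed conic hull of its exposed rays [12, Corollary 18.7.1], so it is the direct sum of its intersections with the eigenspaces of $\beta$. Irreducibility makes $\beta$ nonnegative and block scalar (compare Loewy and Schneider [9]). In the same way, at $(0,y)$ we get $d=0$ and $a=\alpha y$, with $\alpha$ nonnegative and block scalar.

Thus $F(x,y)=\alpha y+M^T\beta x$, which gives (14). Symmetry of $Q$ is equivalent to symmetry of $(\alpha-\beta)M$.

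Suppose that $\alpha_i=\beta_i=0$. Take $x_i$ and $y_i$ interior and all other blocks zero. Then $x$ is feasible for $q=Mx-y$ and has zero gradient, yet it does not solve (1). So $\alpha_i+\beta_i>0$ for every $i$. For $i\notin\mathcal I(M)$ we have $\alpha_i=\beta_i$, so both are positive, and the count of factors follows.

Finally, suppose that $U_1x+U_2y\in C$. Taking inner products with the multipliers at $(0,\tilde y)$ and $(\tilde x,0)$ gives $\langle\alpha\tilde y,x\rangle\ge0$ for all $\tilde y\in K^+$, and $\langle\beta\tilde x,y\rangle\ge0$ for all $\tilde x\in K$. So the restriction of $(U_1,U_2)$ to the blocks present in $K(\alpha,\beta)$ pulls $C$ back to exactly $K(\alpha,\beta)$. This restriction is injective because $K(\alpha,\beta)$ is pointed.

For (ii), choose $\Delta$ such that $\Delta M$ is symmetric and $\delta_i\ne0$ exactly for $i\in\mathcal I=\mathcal I(M)$. Let $\Delta=\Delta_+-\Delta_-$ be its decomposition into positive and negative parts, and let $P$ be the projection onto the blocks outside $\mathcal I$. Put $\alpha=\Delta_++\epsilon P$ and $\beta=\Delta_-+\epsilon P$. Take the objective given by (14), with constraints
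$$x_i\in K_i\ \text{ if }\alpha_i>0,\qquad(Mx-q)_i\in K_i^+\ \text{ if }\beta_i>0.\tag{15}$$
The solution of (1), with multipliers $\alpha_iy_i$ and $\beta_ix_i$, satisfies (3). It remains to show that $\langle x,Qx\rangle=\langle x,(\alpha+\beta)Mx\rangle$ is positive definite for small $\epsilon>0$.

Use subscripts $\pm$ for the blocks on which $\pm\delta_i>0$. Symmetry of $\Delta M$ implies that $M_{ij}=0$ for $i\in\mathcal I$ and $j\notin\mathcal I$, and that the cross terms between $x_+$ and $x_-$ cancel. Hence
$$\langle x,Qx\rangle=\langle x_+,\Delta_+M_{++}x_+\rangle+\langle x_-,\Delta_-M_{--}x_-\rangle+2\epsilon\langle Px,Mx\rangle.$$
The symmetric matrix $\Delta_+M_{++}$ is congruent to $\Delta_+^{1/2}M_{++}\Delta_+^{-1/2}$. The eigenvalues of the latter are real eigenvalues of $M_{++}$, so they are positive. The same holds for $\Delta_-M_{--}$. Since $\langle Px,Mx\rangle$ is positive definite on the subspace $x_+=0$, $x_-=0$, the sum is positive definite for small $\epsilon$. ∎

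When every $\delta_i=\pm1$, the QP (14), (15) is Wright's reduced formulation. When $\Delta=0$, it is a multiple of (4).

**Corollary 1.** *Let $K_i=L^{n_i}$ with $n_i\ge3$, and let $M$ be positive definite. Among formulations in the original variables with continuous multipliers, the least number of second-order cone constraints is $2k-|\mathcal I(M)|$, however many linear constraints are allowed.*

*Proof.* The boundary of $K(\alpha,\beta)$ contains open pieces of distinct irreducible quadrics, one for each factor. By Theorem 3(i), this cone is defined by linear inequalities together with one quadratic inequality for each second-order cone in $C$. On each piece, some defining polynomial that is not identically zero must vanish on an open subset. No linear polynomial does so, and a quadratic does so for at most one piece. Theorem 3(ii) gives the matching formulation. ∎

## 5. Examples

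**Example 1.** Let $K=L^3$ and
$$M=\begin{bmatrix}1&0&0\\0&1&\epsilon\\0&-\epsilon&1\end{bmatrix}.$$
For $\epsilon=0$, the LCP is projection onto $L^3$ and needs one cone constraint. By Theorem 1 it needs two for every $\epsilon\ne0$. The hypothesis $n\ge3$ cannot be removed, because $L^2$ is polyhedral.

**Example 1A.** If $M$ is nonzero and skew-symmetric, then (4) is a self-dual conic linear program. The self-dual form of a linear program splits into a primal half and a dual half, either of which suffices [13, Example 1C]. Over a single cone $L^n$ with $n\ge3$, Theorem 1 shows that no such halving is possible.

**Example 2.** Take a symmetric positive definite matrix whose nonzero off-diagonal blocks form a connected graph, and perturb one off-diagonal entry of $M_{11}$ slightly. If $\Delta M$ is symmetric, then $\delta_1=0$, and the equations $\delta_iM_{ij}=\delta_jM_{ji}^T$ force $\Delta=0$. In the setting of Theorem 3, this one entry raises the number of cone constraints from $k$ to $2k$.

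**Example 2A.** Let $K$ be the cone of positive semidefinite matrices of order $r$. Let $M(X)=BX+XB^T$, where $B$ is positive definite and not symmetric. Then $M$ is positive definite and not self-adjoint. By Theorem 3, the constraint cone of any formulation in the original variables with continuous multipliers has $K\times K$ as a linear section. That section has a chain of $2r+1$ faces, so a linear matrix inequality used in such a formulation has order at least $2r$, as in (4).

**Example 3.** We show that continuity of the multipliers is needed in Corollary 1. Let all $K_i=L^n$ with $n\ge3$, let $e=(1,0,\dots,0)$, and define $M$ by
$$y_1=x_1-q_1,\qquad y_i=x_i-\epsilon\langle e,x_1\rangle e-q_i,\quad i=2,\dots,k.$$
We take $0<\epsilon<2/\sqrt{k-1}$, so that $M$ is positive definite. Here $\mathcal I(M)=\{1\}$, and Corollary 1 gives $2k-1$ cone constraints. Consider, however, the QP
$$\min_x\ \langle x_1,x_1-q_1\rangle+\tfrac12\sum_{i=2}^k\|x_i\|^2\quad\text{subject to }x_1\in L^n,\ \ y_i\in L^n,\ i=1,\dots,k.\tag{16}$$
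For fixed $x_1$, the optimal $x_i$ solves the $i$th block of the LCP, and its norm is nondecreasing in $\langle e,x_1\rangle$. Writing $q_1=(\gamma,\bar q)$, we see that the constraints on $x_1$ and $y_1$ imply
$$\langle e,x_1\rangle\ge\max\{0,\ \gamma,\ (\gamma+\|\bar q\|)/2\}.$$
The projection of $q_1$ onto $L^n$ attains this bound, and it also minimizes the first term of the objective. So the unique minimizer of (16) solves the LCP, and multipliers exist by Slater's condition.

This least-element device is in the spirit of Mangasarian [10]. It uses $k+1$ cone constraints, which is fewer than $2k-1$ when $k\ge3$. Theorem 1 shows that for a single second-order cone, no formulation of the form (2) achieves such a saving.

## References

1. A. Bemporad and T. Tatarenko. On solving monotone linear-quadratic generalized Nash equilibrium problems via quadratic programming. arXiv:2608.07336, 2026.
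2. J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry.* Springer, Berlin, 1998.
3. R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem.* Academic Press, San Diego, 1992.
4. F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, New York, 2003.
5. H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming*, 175:109–118, 2019.
6. I. Gohberg, P. Lancaster, and L. Rodman. *Indefinite Linear Algebra and Applications.* Birkhäuser, Basel, 2005.
7. J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.
8. A. B. Hempel, P. J. Goulart, and J. Lygeros. Inverse parametric optimization with an application to hybrid system control. *IEEE Transactions on Automatic Control*, 60:1064–1069, 2015.
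9. R. Loewy and H. Schneider. Indecomposable cones. *Linear Algebra and its Applications*, 11:235–245, 1975.
10. O. L. Mangasarian. Linear complementarity problems solvable by a single linear program. *Mathematical Programming*, 10:263–270, 1976.
11. S. M. Robinson. A reduction method for variational inequalities. *Mathematical Programming*, 80:161–169, 1998.
12. R. T. Rockafellar. *Convex Analysis.* Princeton University Press, Princeton, N.J., 1970.
13. S. J. Wright. On reduced convex QP formulations of monotone LCPs. *Mathematical Programming*, 90:459–473, 2001.
14. W. H. Yang and X. Yuan. The GUS-property of second-order cone linear complementarity problems. *Mathematical Programming*, 141:295–317, 2013.
15. L.-H. Zhang and W. H. Yang. An efficient algorithm for second-order cone linear complementarity problems. *Mathematics of Computation*, 83:1701–1726, 2014.
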